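\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\square}

\begin{document}
\title{An elementary proof of the data compression limit
for interacting qubits in a stable phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta and Suhov identified the von Neumann entropy rate as the compression
limit for low-temperature Gibbs states of weak quantum perturbations of
classical spin systems obeying the Peierls condition. We give a
self-contained proof for boxes with a stable ground state as boundary
condition. H\"older's inequality and an entropy inequality take the place
of quantum Pirogov--Sinai theory and its cluster expansions. Unstable
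boundary conditions are covered whenever the free energy is differentiable
in the temperature. An example shows that the statement can fail in the
remaining case.
\end{abstract}

\section{Introduction}

This paper concerns the number of qubits needed to store the output of a
source whose qubits interact. The source is a sequence of density matrices.
Its signals are their eigenvectors, and each signal is emitted with
probability equal to its eigenvalue. For independent qubits, Schumacher
\cite{Sch} showed that the optimal rate is the von Neumann entropy. As in
Shannon's theory, the reason is a law of large numbers for the logarithm of
the probability of a signal.

Datta and Suhov \cite{DS} obtained such a law for finite-volume Gibbs states
of weakly perturbed classical systems at low temperature. They computed all
moments of the energy density, using estimates from the quantum
Pirogov--Sinai theory of \cite{BKU,DFF}. (The quantum Shannon--McMillan
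theorem of \cite{BKSS} concerns different density matrices, namely the
restrictions of one ergodic state.) The shortest route previously known to
us applies Chebyshev's inequality to the decay of correlations given by that
theory; see \cite[Appendix A]{ARS} for a finite-volume form of this decay.
Both routes leave the main work to a long construction, with complex contour
weights, truncated free energies, an induction over volumes and cluster
expansions.

We keep Chebyshev's inequality and dispense with that construction. Our
outside tools are H\"older's inequality for matrices, strong subadditivity
of entropy, and the existence and variational characterisation of the free
energy. H\"older's inequality bounds a sum of complex space-time weights by
ordinary, positive partition functions in which some spins are frozen. We
bound all of these at once by examining the worst frozen pattern.
Correlations then cancel between two copies of the system.

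The closest earlier work is that of Adhikari, Henheik, Lemm and Wessel
\cite{AHLW}, who adapt a two-copy cancellation of Adhikari and Cao to prove
decay of correlations; see also \cite{Kl}. They assume a unique product
ground state and a relatively bounded perturbation, which excludes phase
coexistence. We use the same cancellation, and we slice time as in
\cite{BKU}. Trace inequalities enter a quantum Peierls argument in
\cite{FL}, under reflection positivity. Lemmas \ref{compare} and
\ref{peierls} play the role of Zahradn\'{\i}k's stability bounds \cite{Zah}.
Their proofs use Shearer's inequality \cite{CGFS}, Matheron's ``dead
leaves'' random partition and van den Berg's disagreement clusters
\cite{vdB}. We know of no earlier proof of such bounds by these means.

One hypothesis needs comment. The theorem in \cite{DS} is stated with any
ground state as boundary condition, but the states of \cite{DFF} used in its
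proof are constructed for \emph{stable} ground states only. We prove the
theorem for stable ground states, including at phase coexistence, and for
all ground states when the free energy is differentiable in the temperature.
Without either hypothesis it is false in general.

Section \ref{setup} describes the systems and Section \ref{results} states
the results. Section \ref{proofs} contains the whole proof of the main
theorem. Section \ref{example} gives the counterexample.

\section{Quantum spin systems}
\label{setup}

Place a qubit, with basis labelled by $\pm$, at each point of $\Z^d$. As in
\cite{DS}, the interaction $\Phi_X=\Phi_{0X}+Q_X$ satisfies the following
assumptions.

\smallskip\noindent
\emph{(i)} It is translation invariant and has finite range $R$. Each
$\Phi_{0X}$ is diagonal in the basis of $\pm$ configurations.

\smallskip\noindent
\emph{(ii)} $\Phi_0$ has finitely many periodic ground states and obeys the
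Peierls condition: a finite modification of a ground state raises the energy
by at least a positive constant times the number of cubes on which it agrees
with none of them. The side of these cubes is fixed and exceeds $R$ and the
periods. Its value affects only the constant.

\smallskip\noindent
\emph{(iii)} $\|Q_X\|\le c\lambda^{s(X)}$, where $0<\lambda<1$ and $s(X)$ is
the least size of a connected set containing $X$.

\smallskip
Fix a periodic ground state $\sigma$. For a rectangular box $\Lambda$, let
$H^\sigma_\Lambda$ be the compression of
$\sum_{X\cap\Lambda\neq\emptyset}\Phi_X$ to the configurations equal to
$\sigma$ outside $\Lambda$. The source is
\[
\rho^{\sigma,\Lambda}=e^{-\beta H^\sigma_\Lambda}/\Xi^{\sigma,\Lambda},
\qquad \Xi^{\sigma,\Lambda}=\tr e^{-\beta H^\sigma_\Lambda},
\]
and $\langle\cdot\rangle_\Lambda$ denotes expectation in this state. Limits
$\Lambda\nearrow\Z^d$ are taken along increasing boxes that exhaust the
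lattice.

We use the following textbook facts \cite[Section 6.2]{BR}. For every
$\beta>0$ the free energy
$f=-\lim(\beta|\Lambda|)^{-1}\log\Xi^{\sigma,\Lambda}$ exists and is
independent of the boundary condition. It is the minimum, over periodic
states of the infinite system, of the energy density minus $\beta^{-1}$
times the entropy density. The minimisers are the \emph{equilibrium states}.

Call $\sigma$ \emph{$\eps_0$-stable} if, in some equilibrium state, the mean
fraction of qubits that disagree with $\sigma$ is at most $\eps_0$. This
says only that the system has a phase resembling $\sigma$, and assumes
nothing about correlations. A ground state that is stable in the sense of
\cite{BKU,DFF} is $\eps_0$-stable for large $\beta$ and small $\lambda$,
because the state constructed there is a small perturbation of $\sigma$.

Finally, let $\kappa_j$ be the eigenvalues of $\rho^{\sigma,\Lambda}$. Choose
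$j$ with probability $\kappa_j$, denote this distribution by
$\mathcal P^{\sigma,\Lambda}$, and put $K^{\sigma,\Lambda}=\kappa_j$. The von
Neumann entropy rate is
\begin{equation}\label{rate}
h=\lim_{\Lambda\nearrow\Z^d}\frac{-1}{|\Lambda|}\sum_j\kappa_j\log_2\kappa_j .
\end{equation}

\section{Data compression limit}
\label{results}

\begin{theorem}\label{main}
Assume (i)--(iii). There are $\eps_0,\beta_0,\lambda_0>0$, depending only on
$d,\Phi_0,R,c$, with the following property. Suppose that either

(a) $d\ge2$, $\beta\ge\beta_0$, $\lambda\le\lambda_0$ and $\sigma$ is
$\eps_0$-stable; or

(b) $f$ is differentiable at $\beta$.

\noindent Then the limit \eqref{rate} exists and, for every $\delta>0$,
\begin{equation}\label{lln}
\lim_{\Lambda\nearrow\Z^d}\mathcal P^{\sigma,\Lambda}
\Bigl(\Bigl|\frac{-1}{|\Lambda|}\log_2K^{\sigma,\Lambda}-h\Bigr|
\le\delta\Bigr)=1 .
\end{equation}
\end{theorem}

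Since $\beta f$ is concave, (b) holds for all but countably many $\beta$.
For $d=1$ it holds for every $\beta$, because $f$ is then analytic \cite{Ar}.

The coding statement follows in the usual way. The eigenvectors counted in
\eqref{lln} span a space of dimension at most $2^{|\Lambda|(h+\delta)}$,
whose probability tends to one. Conversely, a projection $\Pi$ of rank at
most $2^{|\Lambda|(h-2\delta)}$ has
$\tr\rho^{\sigma,\Lambda}\Pi\le2^{-\delta|\Lambda|}+o(1)$. Thus $h$ is the
compression limit.

The next result shows that stability cannot be deleted from (a).

\begin{theorem}\label{counter}
For $d=2$ there are $\Phi_0$, $R$ and a periodic ground state $\sigma$ with
the following property. For every $\lambda$ and all sufficiently large
$\beta$ (depending on $\lambda$), there is a perturbation $Q$, not commuting
with $\Phi_0$, such that (i)--(iii) hold with $c=1$, but \eqref{lln} along
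squares holds for no constant $h$.
\end{theorem}

\section{Proof of Theorem \ref{main}}
\label{proofs}

If $E$ is the energy of the chosen eigenvector, then
$-\log K^{\sigma,\Lambda}=\beta E+\log\Xi^{\sigma,\Lambda}$. As $E/|\Lambda|$
is bounded, both assertions follow once $E/|\Lambda|$ converges in
probability to a constant.

Case (b) is the standard exponential Chebyshev argument. Put $p=-\beta f$
and $g=-p'(\beta)$. For $0<t<\beta$, the probability that
$\pm(E/|\Lambda|-g)\ge\delta$ is at most
\[
\exp\bigl(|\Lambda|\,[\,p(\beta\mp t)-p(\beta)\mp tg-t\delta+o(1)\,]\bigr),
\]
which tends to zero if $t$ is small. We turn to case (a).

\paragraph{Blocks.}
Tile the lattice by blocks of side $\ell\ge R$, where $\ell$ is a multiple
of all the periods. From now on a \emph{site} is a block and its \emph{spin}
is its configuration, so the ground states are constant. Volumes, densities
and $\ell^\infty$ distances refer to sites, and entropies use natural
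logarithms. Put $\cube_x=x+\{0,1\}^d$ and $N(x)=x+\{-1,0,1\}^d$. Note that
$z\in\cube_x$ implies $\cube_x\subset N(z)$.

Group the interaction into translation-invariant terms $\Theta_x=u_x+v_x$
acting on the cubes $\cube_x$, with $u_x$ coming from $\Phi_0$ and $v_x$ from
$Q$. All ground states have the same energy density. After subtracting a
constant, $u_x$ therefore vanishes whenever $\cube_x$ carries a ground
state. Call $x$ \emph{correct} if $N(x)$ carries a ground state. By (ii)
there is $\gamma>0$ such that, for finite modifications $\omega$ of $\sigma$,
\begin{equation}\label{P}
H_0(\omega):=\sum_xu_x(\omega)\ \ge\ \gamma\,\#\{\text{incorrect sites}\}.
\end{equation}

In the box $\Lambda$ we allow at each site only the spins that agree with
$\sigma$ on the qubits outside $\Lambda$, and we compress all operators
accordingly. We also write $\Lambda$ for the set of sites meeting the box.
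If $N(y)\subset\Lambda$, every spin is allowed at $y$. Up to a constant,
$H^\sigma_\Lambda$ equals $H=\sum\Theta_x$, summed over the cubes meeting
$\Lambda$. Put $Z=\tr e^{-\beta H}$.

\paragraph{Constants.}
The constants $C$, and those in $O(\cdot)$, depend only on $d,\Phi_0,R,c$,
and not on the following choices. Put $\eta=\gamma/(4\cdot3^{2d+1})$. Take
$\eps$ small and set $\eps_0=\eps/\ell^d$. Next take $\tau_0\ge1$ with
$e^{-\gamma\tau_0/2}\le\eps$, and set $\beta_0=3\tau_0$. Write $\beta=M\tau$
with an integer $M\ge3$ and $\tau\in[\tau_0,2\tau_0]$, and put
$\theta=e^{-4^d\gamma\tau}$. We choose $\lambda_0$ last. Since
$\|v_x\|\le C\lambda$, we may assume that $\|v_x\|\le\eps$.

\paragraph{Frozen patterns.}
A \emph{pattern} $\xi$ is an allowed configuration on a finite set
$F\subset\Z^d$. Let $F^*=\{x:\cube_x\cap F\ne\emptyset\}$, and obtain $H_F$
from $H$ by deleting the $v_x$ with $x\in F^*$. Then $H_F$ commutes with the
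projection $P_\xi$ onto $\xi$. Put
\[
Z(\xi)=\tr P_\xi e^{-\beta H_F}.
\]
Expand $T=e^{-\tau H}$ in powers of the $v_x$. For $I\subset F^*$, let
$T_{F,I}$ collect the terms that contain every $v_x$ with $x\in I$ and none
with $x\in F^*\setminus I$. Thus $T=\sum_IT_{F,I}$. Write
$\|A\|_p=(\tr|A|^p)^{1/p}$.

\begin{lemma}\label{holder}
If $\lambda_0$ is small, then
$\|T_{F,I}P_\xi\|_M\le\theta^{|I|}Z(\xi)^{1/M}$.
\end{lemma}

\begin{proof}
Let $P$ be the sum of $P_{\xi'}$ over the patterns $\xi'$ on $F$ that agree
with $\xi$ outside $\bigcup_{x\in I}\cube_x$. It commutes with $H_F$ and with
$v_x$ for $x\in I$. There are at most $C^{|I|}$ such patterns, and replacing
$\xi$ by $\xi'$ changes $H_F$ by at most $C|I|$ in norm. Hence
$Y:=\tr Pe^{-\beta H_F}\le e^{C\beta|I|}Z(\xi)$.

The Dyson series writes $T_{F,I}P$ as a sum of integrals of
\[
\pm\, e^{-s_0H_F}v_{x_1}e^{-s_1H_F}\cdots v_{x_k}e^{-s_kH_F}P,
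\qquad \textstyle\sum_is_i=\tau,\quad\{x_1,\dots,x_k\}=I .
\]
Since $\|e^{-sH_F}P\|_{\beta/s}=Y^{s/\beta}$, H\"older's inequality bounds
the $M$-norm of this product by $(C\lambda)^kY^{1/M}$. Summing and
integrating gives $(e^{C\lambda\tau}-1)^{|I|}e^{C\tau|I|}Z(\xi)^{1/M}$, which
suffices for small $\lambda$.
\end{proof}

This proof uses only the supports and norms of the terms, and the fact that
$u_x$ is diagonal. It applies equally to $H_F$ on the range of $P_\xi$, and
to two copies of the system.

We also need a standard geometric fact, proved as in \cite{Ti}. A set is
\emph{connected} if it is so under nearest-neighbour steps, and
\emph{$*$-connected} if diagonal steps are allowed. A finite $*$-connected
set $\Gamma$ is \emph{near $o$} if it has a point within distance $|\Gamma|$
of $o$. At most $C^k$ sets of size $k$ are near $o$.

\begin{lemma}\label{top}
Let $D\ni o$ be a finite connected subset of $\Z^d$ or $\Z^d\times\Z_M$. There
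is a set $\Gamma\subset D$ near $o$, each of whose points has a nearest
neighbour outside $D$, such that $D$ lies within spatial distance $|\Gamma|$
of $o$.
\end{lemma}

\begin{proof}
Let $U$ be the infinite component of $D^c$. Let $\mathcal E$ be the set of
edges leaving $U$, and $\Gamma$ the set of their endpoints in $D$. If
$\Gamma$ is not $*$-connected, then $\mathcal E$ splits into nonempty parts
$\mathcal E_1,\mathcal E_2$ that share no plaquette. Every plaquette has an
even number of edges in $\mathcal E$, and hence in $\mathcal E_1$. So does
every cycle, being a sum modulo 2 of plaquettes and possibly a loop around
$\Z_M$ far from $D$. But $U$ and $U^c$ are connected, so some cycle uses
exactly one edge of each part. Hence $\Gamma$ is $*$-connected.

Let $z\in D$ have the greatest spatial distance $r$ from $o$, say
$z_1=o_1+r$. Then $\Gamma$ contains $z$ and the last point of $D$ on the ray
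from $o$ in direction $-e_1$. That point is within $r$ of $o$ and at least
$r$ from $z$, so $|\Gamma|>r$.
\end{proof}

Stability is used only in the next lemma. For a finite set $\Delta$ of sites,
let $\partial\Delta$ be the set of cubes meeting both $\Delta$ and
$\Delta^c$. For a ground state $q$, let $Z^q(\Delta)$ be the partition
function on $\Delta$ with spins $q$ outside, keeping $u_x$ for cubes meeting
$\Delta$ and $v_x$ for cubes inside $\Delta$.

\begin{lemma}\label{compare}
Suppose that each spin equals $q$ with probability $1-O(\eps)$ in the Gibbs
state $\rho$ belonging to $Z^q(\Delta)$. Then
$Z^q(\Delta)\le e^{C\eps\beta|\partial\Delta|}Z^\sigma(\Delta)$.
\end{lemma}

\begin{proof}
We show that
\begin{equation}\label{two}
-\beta^{-1}\log Z^\sigma(\Delta)-C\eps|\partial\Delta|
\ \le\ f|\Delta|\ \le\
-\beta^{-1}\log Z^q(\Delta)+C\eps|\partial\Delta| .
\end{equation}
We use three observations. First, if each spin of $\cube_x$ equals a given
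ground state with probability $1-O(\eps)$, then $u_x$ and $\Theta_x$ have
expectation $O(\eps)$. Second, if $m$ cubes lie inside $\Delta$, then
$m\le|\Delta|\le m+|\partial\Delta|$. Third, for a state $\varphi$ on a finite
set, and a random subset $D$ containing each site with probability $\alpha$,
the entropies obey Shearer's inequality
\begin{equation}\label{shearer}
\mathbf E\,S(\varphi|_D)\ge\alpha S(\varphi).
\end{equation}
Indeed, order the sites and write $S(\varphi|_D)$ as the sum of the entropies
of its sites conditioned on the earlier sites of $D$. By strong
subadditivity, conditioning on all earlier sites can only lower each term.

Let $\nu$ be the equilibrium state given by stability, averaged over
translations of the sites. Each spin equals $\sigma$ with probability at
least $1-\eps$. Apply \eqref{shearer} to the intersection of a large box with
a uniformly chosen translate of $\Delta$ meeting it. This shows that
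$S(\nu|_\Delta)$ is at least $|\Delta|$ times the entropy density. As a trial
state for $Z^\sigma(\Delta)$, the state $\nu|_\Delta$ has energy
$|\Delta|\nu(\Theta_0)+O(\eps)|\partial\Delta|$. The variational principle
gives the first inequality in \eqref{two}.

For the second, put the translates of $\Delta$ that meet a large box in
uniformly random order. Assign each site to the first translate containing
it. Give each translate a copy of $\rho$, restricted to its assigned sites,
and take the tensor product. A translate inside the box keeps each of its
sites with probability $1/|\Delta|$. By \eqref{shearer}, the mean entropy per
site is at least $S(\rho)/|\Delta|-o(1)$.

A given cube meets $m+|\partial\Delta|$ translates, each equally likely to
come first. If the first contains the cube, the cube has the corresponding
energy in $\rho$. Otherwise its energy is $O(\eps)$. Put
$E_\rho=\sum_{\cube_x\subset\Delta}\rho(\Theta_x)=O(\eps)|\Delta|$. The mean
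energy per cube is then
\[
\frac{E_\rho+O(\eps)|\partial\Delta|}{m+|\partial\Delta|}
=\frac{E_\rho+O(\eps)|\partial\Delta|}{|\Delta|}.
\]
The variational principle in the large box gives
$f|\Delta|\le E_\rho-S(\rho)/\beta+C\eps|\partial\Delta|$. Finally,
$E_\rho-S(\rho)/\beta=-\beta^{-1}\log Z^q(\Delta)+O(\eps)|\partial\Delta|$.
\end{proof}

For a pattern $\xi$ on $F$, let $b(\xi)$ count the incorrect sites $x$ with
$N(x)\subset F$.

\begin{lemma}\label{peierls}
Every pattern satisfies $Z(\xi)\le e^{\beta(\eta|F|-\gamma b(\xi))}Z$.
\end{lemma}

\begin{proof}
As $Z(\xi)$ and $b(\xi)$ take finitely many values, some pair $(F,\xi)$
maximises $Z(\xi)e^{\beta(\gamma b(\xi)-\eta|F|)}$. It suffices to treat this
pair. Put $\Delta=\Lambda\setminus F$, and let $\omega$ be the result of
measuring all spins in the state $P_\xi e^{-\beta H_F}/Z(\xi)$.

\emph{Incorrect sites are rare.} Let $\Gamma\subset\Delta$, and let $\xi'$ be
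a pattern on $F'=N(\Gamma)\setminus F$ which, together with $\xi$, makes every
site of $\Gamma$ incorrect. By maximality,
\[
Z(\xi\xi')/Z(\xi)\le e^{\beta(3^d\eta-\gamma)|\Gamma|}
\le e^{-\beta\gamma|\Gamma|/2}.
\]
Apply Lemma \ref{holder} to $H_F$ on the range of $P_\xi$, with
$T=e^{-\tau H_F}$ and $\|T\|_M^M=Z(\xi)$. The probability of $\xi'$ is
\[
\frac{\tr T^MP_{\xi'}}{Z(\xi)}
\le\frac{\|TP_{\xi'}\|_M}{Z(\xi)^{1/M}}
\le 2^{2^d|F'|}e^{-\tau\gamma|\Gamma|/2}.
\]
Summing over $\xi'$, we find that all sites of $\Gamma$ are incorrect with
probability at most $(C\eps)^{|\Gamma|}$.

\emph{Each spin is almost deterministic.} Let $\omega'$ be an independent
copy of $\omega$. If $\omega_y\ne\omega'_y$, let $D\subset\Delta$ be the
connected component of $y$ in the set where they differ. A site of $D$ with a
nearest neighbour outside $D$ is incorrect in $\omega$ or in $\omega'$. By
Lemma \ref{top} and the previous step,
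$\Pr(\omega_y\ne\omega'_y)\le\sum_{k\ge1}(C\eps)^k=O(\eps)$. So there is a
fixed configuration $\bar\xi$, equal to $\xi$ on $F$ and to $\sigma$ outside
$\Lambda$, with $\Pr(\omega_y\neq\bar\xi_y)=O(\eps)$ for all $y$. Every
$y\in\Delta$ is correct in $\bar\xi$, since with positive probability $y$ is
correct in $\omega$ and $\omega=\bar\xi$ on $N(y)$.

\emph{The partition function factorises.} Put
$\Delta_q=\{y\in\Delta:\bar\xi_y=q\}$. Then $\bar\xi=q$ on $N(\Delta_q)$, so
no cube meets two of these sets. For $q\ne\sigma$ it also follows that
$N(\Delta_q)\subset\Lambda$, and that every cube of $\partial\Delta_q$ meets
$F$. Therefore
\[
Z(\xi)=e^{-\beta H_0(\bar\xi)}\,Y\prod_{q\ne\sigma}Z^q(\Delta_q),
\qquad
Z(\sigma|_F)=Y\prod_{q\ne\sigma}Z^\sigma(\Delta_q),
\]
where $Y$ is the common factor coming from $\Delta_\sigma$. By \eqref{P},
$H_0(\bar\xi)\ge\gamma b(\xi)$. Lemma \ref{compare} applies to each
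$\Delta_q$ with $q\neq\sigma$, and
$\sum_{q\ne\sigma}|\partial\Delta_q|\le2^d|F|$. Lastly,
$Z(\sigma|_F)\le\tr e^{-\beta H_F}\le e^{2^d\eps\beta|F|}Z$. Hence
$Z(\xi)\le e^{\beta(C\eps|F|-\gamma b(\xi))}Z$, and $C\eps\le\eta$ for small
$\eps$.
\end{proof}

\begin{lemma}\label{decay}
Suppose that the boxes $\Lambda,\Lambda'$ contain the same qubits at all sites
within distance $r\ge1$ of $x$, and that $\cube_y$ contains none of these
sites. If $B$ acts on $\cube_y$, then
\[
|\langle\Theta_xB\rangle_\Lambda
-\langle\Theta_x\rangle_{\Lambda'}\langle B\rangle_\Lambda|
\le C\theta^{-2}2^{-r}\|B\| .
\]
\end{lemma}

\begin{proof}
Let $\|B\|=1$. Treat the systems in $\Lambda$ and $\Lambda'$ as one system,
whose spins are pairs and whose terms $u_x,v_x$ are sums over the two copies.
Its partition function is $ZZ'$. A site is correct if it is correct in both
copies. We must bound $\tr(OT^M)/ZZ'$, where
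\[
O=(\Theta_x\otimes1-1\otimes\Theta_x)(B\otimes1).
\]
Let $T_I=T_{\Lambda\cup\Lambda',I}$ be the part of $T$ containing exactly the
$v_z$ with $z\in I$. Put $O_0=O$, and $O_t=1$ for $t\neq0$. Then $\tr(OT^M)$ is
the sum, over \emph{histories} $(\omega_t,I_t)_{t\in\Z_M}$, of the weights
\[
\prod_t\langle\omega_{t+1}|O_tT_{I_t}|\omega_t\rangle .
\]
The cubes indexed by $I_t$ are \emph{active} at time $t$, and so are
$\cube_x,\cube_y$ at time $0$. A point $(z,t)$ is \emph{bad} if $z$ is
incorrect in $\omega_t$ or $N(z)$ meets an active cube. It is \emph{clean} if
it is not bad and has spin $(\sigma,\sigma)$. A \emph{contour} is a
$*$-connected component of the bad points. Call a set \emph{long} if it is
near $o=(x,0)$ and has more than $r$ points.

\emph{Histories without a long contour cancel.} Take one of nonzero weight.
If $(z,t)$ is not bad, then $\omega_{t+1}(z)=\omega_t(z)$. It follows that a
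nearest neighbour of a clean point is clean or bad. Let $D$ be the connected
component of $o$ among the points that are not clean, and let $D_t$ be its
slice at time $t$. The set given by Lemma \ref{top} consists of bad points,
so it lies in a contour near $o$. Hence $D$ is within spatial distance $r$ of
$x$, where the two copies are identical systems.

Exchange the spins of the two copies at all points of $D$. This preserves
the correctness of each $z$. That is clear if $N(z)$ lies inside or outside
$D_t$. Otherwise $N(z)$ contains a clean site, and $z$ is correct exactly when
all spins in $N(z)$ are $(\sigma,\sigma)$. So the bad points, the clean points
and $D$ are preserved, and the exchange is an involution.

The exchange reverses the sign of the weight. To see this, let $W_t$ exchange
the copies on $D_t$. A cube meeting both $D_t$ and its complement contains a
clean site $z$, and so lies in $N(z)$. Its spins therefore equal
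$(\sigma,\sigma)$, and no active cube touches them. On the subspace where all
such spins are $(\sigma,\sigma)$, the operator $W_t$ thus commutes with $H_0$,
with the active $v_z$, and hence with $T_{I_t}$. Also $W_0$ anticommutes with
$O$, because $D_0$ contains $\cube_x$ and misses $\cube_y$. Finally
$W_t\omega_{t+1}=W_{t+1}\omega_{t+1}$, since a site in just one of
$D_t,D_{t+1}$ is clean at time $t$ or $t+1$.

\emph{Histories with a long contour have small total weight.} Fix disjoint
long sets $\Gamma_1,\dots,\Gamma_k$ with union $\Gamma$. Add to $\Gamma$ its
$*$-neighbours, take the slice at time $t$, and let $F_t$ be the union of the
sets $N(z)$ over this slice. Then $\sum_t|F_t|\le3^{2d+1}|\Gamma|$. Whether
all the $\Gamma_i$ are contours depends only on the data
$\xi_t=\omega_t|_{F_t}$ and $J_t=I_t\cap F_t^*$, for which there are at most
$C^{|\Gamma|}$ choices. Fix data for which they are contours. An active cube
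makes $4^d$ points bad, so
\[
|\Gamma|\le\sum_t\bigl(b(\xi_t)+4^d|J_t|\bigr)+2\cdot4^d .
\]
The histories with these data have total weight
$\tr\prod_tO_tT_{F_t,J_t}P_{\xi_t}$. Apply H\"older's inequality, then Lemma
\ref{holder}, and then Lemma \ref{peierls} in each copy. The modulus of this
trace is at most
\[
CZZ'\prod_t\theta^{|J_t|}e^{\tau(2\eta|F_t|-\gamma b(\xi_t))}
\le C\theta^{-2}ZZ'e^{-\tau\gamma|\Gamma|/2}
\le C\theta^{-2}ZZ'\eps^{|\Gamma|}.
\]
Now use inclusion--exclusion over the long contours of a history, noting that
distinct contours are disjoint. The total weight of the histories with a long
contour has modulus at most
\[
C\theta^{-2}ZZ'\Bigl[\prod_{\Gamma\text{ long}}
\bigl(1+(C\eps)^{|\Gamma|}\bigr)-1\Bigr]\le C\theta^{-2}ZZ'\,2^{-r}.
\qedhere
\]
\end{proof}

We can now finish the proof of Theorem \ref{main}. Lemma \ref{decay} with
$\Lambda'=\Lambda$ and $B=\Theta_y$ shows that the covariance of $\Theta_x$
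and $\Theta_y$ is at most $C\theta^{-2}2^{-|x-y|}$ in modulus. Hence
$\operatorname{Var}E\le C\theta^{-2}|\Lambda|$. Next take $B=1$ and use
translation invariance. As $\Lambda$ ranges over boxes and $x$ over sites at
depth more than $r+1$ in $\Lambda$, the numbers
$\langle\Theta_x\rangle_\Lambda$ differ by at most $C\theta^{-2}2^{-r}$. They
therefore have a limit as the depth grows, and so the mean of $E/|\Lambda|$
converges. By Chebyshev's inequality, $E/|\Lambda|$ converges in
probability. \qed

\section{Proof of Theorem \ref{counter}}
\label{example}

We construct two coexisting phases of different entropy, and a boundary
condition that favours neither. Sites are again single qubits.

Say that there is a \emph{marker} at $x\in\Z^2$ if the square $x+[-4,4]^2$ is
$-$ on its border and $+$ inside, except for two unrestricted qubits: $s_x$ at
$x$ and $t_x$ at $x+e_1$. The square of one marker cannot contain an
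unrestricted qubit of another, since its border would meet the other's
interior in at least three points. So changing these qubits neither creates
nor destroys markers. Let $m_x$ indicate a marker at $x$, and let $n_y$
indicate that $y$ lies in no marker's square. Write $x\sim x'$ if
$x-x'\in\{\pm9e_1,\pm9e_2\}$, and put
\[
H_0=\sum_yn_y\one(\omega_y=-)+\sum_xm_x\one(t_x=-)
+\sum_{\{x\sim x'\}}\bigl(|m_x-m_{x'}|+m_xm_{x'}\one(s_x\ne s_{x'})\bigr).
\]
The terms are nonnegative. They all vanish only for $\sigma\equiv+$ and for
the finitely many square tilings by markers with $s$ constant and $t\equiv+$.
A finite-range sum of nonnegative terms with a finite, nonempty set of
zero-energy configurations obeys the Peierls condition \cite{HS}. Thus (ii)
holds.

Let $X_x$ flip $t_x$, and take the perturbation
\[
V=a\sum_yn_y+\sum_xm_x\one(s_x=+)(aX_x+a').
\]
Choose $a'$ so that $\tr e^{-\beta(\one(t=-)+aX+a')}=1+e^{-\beta}$. Then
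$|a'|\le a$, so (iii) holds for a small $a>0$ independent of $\beta$.

With boundary condition $\sigma$, every marker lies inside the square
$\Lambda$. Let $\zeta$ be the configuration with the markers' qubits $t_x$
omitted. Given $\zeta$, these qubits are independent two-level systems.
According as $s_x=+$ or $-$, their gaps are $\sqrt{1+4a^2}$ or $1$, so their
entropies $S_+$ and $S_-$ differ. Their partition functions agree, so the law
$\pi$ of $\zeta$ is the one given by the classical Hamiltonian
$H'=H_0+a\sum_yn_y$. If $N_\pm$ counts the markers with $s_x=\pm$, then in
probability
\[
-\log K^{\sigma,\Lambda}=-\log\pi(\zeta)+S_+N_++S_-N_-+o(|\Lambda|).
\]
Reversing all the $s_x$ preserves $\pi$. So \eqref{lln}, with any constant
$h$, would force $(N_+-N_-)/|\Lambda|\to0$ in probability.

Join markers $x\sim x'$ with $s_x=s_{x'}$ by a bond, independently with
probability $1-e^{-\beta}$. Given the markers and bonds, the clusters have
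independent uniform signs \cite{ES}. It therefore suffices to find a cluster
of size proportional to $|\Lambda|$, with probability tending to one.

The ground states of $H'$ are the tilings, and $H'$ obeys the Peierls
condition as before. By classical Pirogov--Sinai theory \cite{Zah}, at least
one ground state $\sigma'$ is stable for large $\beta$. Let $L$ be the side
of $\Lambda$, and consider $H'$ in a larger square with boundary condition
$\sigma'$. Conditioning on $+$ in a frame of width $R$ around $\Lambda$
recovers $\pi$. This event has probability at least $e^{-AL}$, with $A$
independent of $L$.

Use blocks of side $\ell\ge18$ as in Section \ref{proofs}. Call a block
\emph{sound} if it is correct for $H'$ and each marker centred in it has four
bonds. Apply Lemma \ref{peierls} to $H'$ with no perturbation. It shows that,
before conditioning, any $j$ given blocks are all unsound with probability at
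most $\alpha^j$, where $\alpha\to0$ as $\beta\to\infty$.

Place $k^2$ disjoint squares of $L'\times L'$ blocks well inside $\Lambda$,
with $L'\ge L/(2k\ell)$. If one of them has at least $L'/2$ disjoint sound
crossings in each direction, there is a cluster of at least $L'^2/2$ markers.
Otherwise, by Menger's theorem and planar duality, each square is crossed by a
$*$-connected path of $j\ge L'$ blocks, at least half of them unsound. For
small $\alpha$ this has probability at most
\[
\Bigl(2L'\sum_{j\ge L'}(16\sqrt\alpha)^j\Bigr)^{k^2}
\le e^{-k^2L'}\le e^{-kL/(2\ell)}.
\]
For fixed $k>2\ell A$, this probability still tends to zero after
conditioning. \qed

\end{document}
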